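# Sharp Approximation Rates for Liquid State Machines on Spike Trains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maass and Markram proved that liquid state machines with separating basis filters and universal readouts approximate every time invariant fading memory filter on spike trains. They left open how many basis filters are needed, and what happens under noise. We study both questions for spike trains with refractory period $\Delta$, and for targets that are Lipschitz in the spike times when the past is discounted at rate $\lambda$. Readouts may be of any size.

Our main theorem determines the error exponent of every bank of leaky integrators whose distinct decay rates $a_1,\dots,a_m$ lie below a fixed bound. The worst-case error is $e^{-(1+o(1))\Lambda}$ as $\Lambda\to\infty$, where
$$\Lambda=\sum_{j=1}^m\log\frac{\cosh((a_j+\lambda)\Delta/2)}{\cosh((a_j-\lambda)\Delta/2)} .$$
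If the state is read with a worst-case error $\sigma$, the same formula holds with the sum taken over an explicitly described subset of the rates. We deduce that, without noise, a pool of leaky integrators is universal if and only if the sum of its rates diverges. With noise, the best error that leaky integrators can reach is $\sigma^{\omega+o(1)}$, where $\omega=1-\frac4\pi\arctan e^{-\lambda\Delta/2}$. A linear recurrent circuit reaches $\sigma^{1-o(1)}$, with asymptotically the fewest basis filters that any fading memory liquid can have.

## 1 Introduction

A neural circuit that computes in real time has to hold everything it needs to know about past input spikes in its present state. The liquid state machine (LSM) of [1,2] isolates this task. A *liquid* $L=\langle B_1,\dots,B_m\rangle$ of basis filters turns the input $u$ into a state $(Lu)(t)\in\mathbb R^m$, and a memoryless readout $f$ produces the output $f((Lu)(t))$. In this article we ask how accurately such a machine can compute on spike trains with a given finite liquid.

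Let $U_\Delta$ be the class of sets $u\subseteq\mathbb R$ whose points (spikes) have distance at least $\Delta>0$ from each other. All filters will be causal and time invariant. We therefore identify a filter $F$ with its output $F(u)=(Fu)(0)$, and a spike train with its *history*. This is the sequence of ages $0\le s_1(u)<s_2(u)<\cdots$ of the spikes in $u\cap(-\infty,0]$, completed by $s_k(u)=\infty$ if there are fewer than $k$ of them. *Fading memory on spike trains*, as defined in [1], is continuity with respect to the convergence of each $s_k$ in $[0,\infty]$. The histories form a compact space in this topology. For any fixed $\lambda>0$ the topology is induced by the metric
$$d(u,v)=\sum_{k\ge1}\bigl|e^{-\lambda s_k(u)}-e^{-\lambda s_k(v)}\bigr| , \tag{1}$$
because the $k$th term is at most $q^{k-1}$, where $q:=e^{-\lambda\Delta}$. For inputs from $U_\Delta^n$ we take the maximum of (1) over the $n$ channels.

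Throughout, basis filters have fading memory. Readouts come from a class $\mathcal F$ with the *approximation property*: its members uniformly approximate every continuous function on every compact subset of every $\mathbb R^m$. Theorem 4.1 of [1] states that if a pool of basis filters separates any two different histories, then LSMs built from this pool approximate every fading memory filter on $U_\Delta^n$ uniformly. We then call the pool *universal*. The proof uses the Stone–Weierstrass theorem, following Boyd and Chua [3]. It gives no bound on the number of basis filters and no tolerance for noise, and both issues are raised in [1].

To make these questions precise, we let each coordinate of the state be perturbed by at most $\sigma\ge0$ before it is read, and put
$$\operatorname{err}_\sigma(F,L)=\inf_{f\in\mathcal F}\ \sup_{u,\ \|e\|_\infty\le\sigma}|F(u)-f(L(u)+e)| ,\qquad E(L,\sigma)=\sup_F\ \operatorname{err}_\sigma(F,L).$$
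The last supremum is over all $F$ with $|F(u)-F(v)|\le d(u,v)$. We show in section 2 that $E(L,\sigma)$ also controls the error for every other fading memory filter. We also show there, by a short argument, that the best liquid with $m$ basis filters has a noise-free error of order $q^{\lfloor m/n\rfloor}$.

The point of the LSM model, however, is to compute with components that were not designed for the purpose. The most basic such component is the *leaky integrator*, the exponentially decaying trace that spikes leave in a synapse or a passive membrane. In section 3 we determine the error exponent of an arbitrary bank of leaky integrators with bounded rates, at every noise level (Theorem 3.1). The estimate is uniform in the number of integrators and in the spacing of their rates. It gives the number of basis filters needed, including the leading constant, and a necessary and sufficient condition for universality. In section 4 we find the exact exponent of the limit that noise imposes on leaky integrators, and we show that recurrent connections overcome this limit.

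Much has been learned about universality since [1]. It has been established for echo state networks [4], and recently for contracting continuous-time recurrent networks with affine readouts [5]. The spike train theorem has been placed in a general framework in [6]. These results are qualitative. A single universal reservoir with finite-dimensional output exists if continuity is given up [7]. Approximation rates are known for discrete-time inputs, see for example [8,9]. For spike train inputs, Hundrieser, Tuchel, Kong and Schmidt-Hieber [10] obtain nearly optimal network sizes for maps that are invariant under increasing changes of the time axis. Such maps depend only on the order of the spikes, whereas our targets depend on their real-valued times.

Closest to our setting is the work of Orvieto et al. [11]. They reconstruct finite discrete-time sequences from the state of a linear recurrence, and explain an advantage of complex over real eigenvalues by the conditioning of Vandermonde matrices; see also [12]. The view of a bank of leaky integrators as a Laplace transform of the past appears in [13]. Recovering finitely many point masses from exponential sums is Prony's problem, see [14]. In our problem the history contains infinitely many spikes at arbitrary real times, and old spikes can mask displacements of recent ones. To our knowledge, matching bounds for this problem have not been given before.

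The proofs draw on several classical ideas. The reduction to pairs of indistinguishable inputs and the extremal role of Blaschke products come from optimal recovery [15]. The use of the Borsuk–Ulam theorem follows [16]. Lemma 3.4 is a quantitative instance of the Sturm–Hurwitz principle that a function with few sign changes must contain low frequencies [17,18], and its proof uses product estimates of Levinson's type [19]. The subsets used to treat noise are weighted Fekete sets, cf. [20]. The new steps are a maximum principle argument (Lemma 3.5) and a nonlinear construction (Lemma 3.7). Together they show that arbitrary spike trains have the same error exponent as infinitesimal displacements of the regular train with period $\Delta$.

## 2 The Approximation Error is Determined by the Separation of Inputs

The following lemma removes the readout from the problem.

**Lemma 2.1** *For every liquid $L$, every fading memory filter $F$ and every $\sigma\ge0$,*
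$$\operatorname{err}_\sigma(F,L)=\tfrac12\max\{|F(u)-F(v)|:\|L(u)-L(v)\|_\infty\le2\sigma\}.$$
*In particular*
$$E(L,\sigma)=\tfrac12\max\{d(u,v):\|L(u)-L(v)\|_\infty\le2\sigma\}, \tag{2}$$
*and $\operatorname{err}_\sigma(F,L)\le\frac12\varpi_F(2E(L,\sigma))$, where $\varpi_F$ is the modulus of continuity of $F$ with respect to $d$.*

The proof of Lemma 2.1 is given in the Appendix. We use it first to obtain a benchmark for all liquids.

**Theorem 2.2** *Let $p=\lfloor m/n\rfloor$. Every liquid of $m$ fading memory filters on $U_\Delta^n$ satisfies $E(L,0)\ge\frac12(1-q)q^p$. Some such liquid satisfies $E(L,0)\le\frac12q^p/(1-q)$.*

**Proof of Theorem 2.2:** For the second claim, use the filters $e^{-\lambda s_k}$, $k\le p$, on each channel and apply (2).

For the first claim consider, on each channel, the histories with $s_k=\infty$ for $k>p+1$ and
$$e^{-\lambda s_k}\in q^{k-1}\,[\,1-q^{p+1-k},\ 1-q^{p+2-k}\,],\qquad 1\le k\le p+1 .$$
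Every such choice satisfies $e^{-\lambda s_{k+1}}\le qe^{-\lambda s_k}$, so it respects the refractory period. We obtain a cube of dimension $n(p+1)>m$ and side $(1-q)q^p$. By the Borsuk–Ulam theorem, $L$ takes the same value at two opposite points of its boundary. These points have distance at least $(1-q)q^p$. $\square$

Thus $(1+o(1))\,n\log(1/\varepsilon)/(\lambda\Delta)$ freely chosen basis filters are necessary and sufficient for noise-free error $\varepsilon$.

## 3 Real-Time Computing on Spike Trains with Leaky Integrators

The leaky integrator with rate $a>0$, or time constant $1/a$, is the fading memory filter
$$B_a(u)=(1-e^{-a\Delta})\sum_k e^{-as_k(u)} .$$
The prefactor normalizes its values to $[0,1]$. For a finite set $A$ of rates, let $L_A$ be the liquid that applies each $B_a$, $a\in A$, to each input channel. By (2), $E(L_A,\sigma)$ does not depend on $n$, so we take $n=1$ from now on.

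For a finite set $J$ of rates define
$$\ell(a)=\log\frac{\cosh((a+\lambda)\Delta/2)}{\cosh((a-\lambda)\Delta/2)},\qquad \Lambda(J)=\sum_{a\in J}\ell(a),\qquad H(J)=\sum_{a\in J}\tanh\frac{a\Delta}2 .$$
We have $\ell(a)=2\operatorname{artanh}\bigl(\tanh\frac{a\Delta}2\tanh\frac{\lambda\Delta}2\bigr)$. The convexity of $\operatorname{artanh}$ on $[0,1)$ therefore gives
$$2\tanh(\lambda\Delta/2)\,H(J)\le\Lambda(J)\le\lambda\Delta\,H(J). \tag{3}$$

Under noise, integrators with nearly equal rates become redundant. We measure the difference between two rates by
$$\rho(a,a')=\frac{\sinh(|a-a'|\Delta/2)}{\sinh((a+a')\Delta/2)},$$
and we call $J\subseteq A$ *$\sigma$-effective* in $A$ if
$$\prod_{a'\in J\setminus\{a\}}\rho(a,a')\ge\sigma\quad(a\in J),\qquad\quad \prod_{a'\in J}\rho(a,a')\le\sigma\quad(a\in A\setminus J). \tag{4}$$
For $\sigma=0$ this means $J=A$. For $\sigma>0$, any subset of $A$ that maximizes
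$$\sigma^{-|J|}\prod_{a,a'\in J,\ a<a'}\rho(a,a') \tag{5}$$
is $\sigma$-effective, as one sees by removing or adding one rate.

**Theorem 3.1** *Let $A\subset(0,\bar a]$ be finite, let $0\le\sigma<1$, let $J$ be $\sigma$-effective in $A$, and put $\Lambda=\Lambda(J)$. Then*
$$\frac{e^{-\Lambda}}{C(2+\Lambda)^2}\ \le\ E(L_A,\sigma)\ \le\ \exp\Bigl(-\Lambda+C\sqrt{2+\Lambda}\,\log(2+\Lambda)\Bigr),$$
*where $C$ depends only on $\lambda\Delta$ and $\bar a\Delta$.*

**Remark 3.2** By Theorem 2.2, an ideal basis filter contributes $\lambda\Delta$ to $\log(1/E)$. A leaky integrator contributes $\ell(a)$, which increases to $\lambda\Delta$ as $a\to\infty$. For small $\lambda\Delta$ its relative efficiency is close to $\tanh(a\Delta/2)$. For example, if $\Delta=2$ ms and the time constants are distinct and near $20$ ms, then without noise about twenty integrators do the work of one ideal filter.

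**Proof of Theorem 3.1:** In this and all later proofs we choose the unit of time so that $\Delta=1$. The letters $c,C$ denote positive constants that depend only on $\lambda$, unless stated otherwise. We write $z=x+iy$, $H=H(J)$ and $h=H+40$. By (3), $h$ and $2+\Lambda$ are comparable.

For two histories $u,v$, let $N_u(s)$ be the number of spikes of $u$ of age at most $s$, and put $g=N_u-N_v$. For $x>0$ define
$$G(z)=\int_0^\infty g(s)e^{-zs}\,ds,\qquad I(x)=\int_0^\infty|g(s)|e^{-xs}\,ds .$$
The function $I$ is nonincreasing. Since $|g(s)|\le s+1$, we have $|G(z)|\le I(x)\le x^{-1}+x^{-2}$. For each $s$, all nonzero terms of $g(s)=\sum_k(\mathbf 1[s_k(u)\le s]-\mathbf 1[s_k(v)\le s])$ have the same sign. Hence
$$d(u,v)=\lambda I(\lambda),\qquad zG(z)=\sum_k\bigl(e^{-zs_k(u)}-e^{-zs_k(v)}\bigr). \tag{6}$$
In particular $B_a(u)-B_a(v)=(1-e^{-a})\,aG(a)$.

We compare $G$ with a periodic function that vanishes on $J$. For $\frac12\le\kappa\le2$ let $Y=\pi/\kappa$ and
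$$b_a(z)=\frac{e^{-\kappa z}-e^{-\kappa a}}{1-e^{-\kappa(z+a)}},\qquad b=\prod_{a\in J}b_a,\qquad \beta(x)=\prod_{a\in J}\frac{\cosh(\kappa(a-x)/2)}{\cosh(\kappa(a+x)/2)} .$$
Thus $b(z)=\hat b(e^{-\kappa z})$, where $\hat b$ is the finite Blaschke product with zeros $r_a=e^{-\kappa a}$. The upper bound will use $\kappa$ slightly below $1$, and the lower bound $\kappa$ slightly above $1$.

**Lemma 3.3** *For every finite $J\subset(0,\bar a]$ the following hold.*

*(i) $|b(iy)|=1=\beta(0)$. For $x\ge0$ one has $|b(x+iy)|\le\beta(x)=|b(x\pm iY)|$ and $0\le-(\log\beta)'(x)\le\max(1,\kappa^2)H$.*

*(ii) $|\log\beta(\lambda)+\Lambda(J)|\le C|\kappa-1|H$.*

*(iii) On the half-plane $x\ge x_0:=\bar a+2\log(64h)$, any two values of $|b|$ differ by a factor of at most $2$.*

*(iv) For $a,a'>0$ one has $|b_{a'}(a)|\ge\rho(a,a')$ if $\kappa\le1$, and $|b_{a'}(a)|\le\rho(a,a')$ if $\kappa\ge1$. Also $|b_a'(a)|=\kappa/(2\sinh\kappa a)$.*

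*(v) If $\kappa\le1$, then $|b|\ge\exp(-40e^{\bar a})$ on the arc $x=y^2/h$, $|y|\le Y$.*

These are direct computations, which are carried out in the Appendix.

*The upper bound.* The refractory period keeps the positive and negative parts of $g$ apart. Indeed, suppose that $s<s'$ and $g(s)>0>g(s')$. Then there are $k,l$ with $s_k(u)\le s<s_k(v)$ and $s_l(v)\le s'<s_l(u)$. This forces $k<l$, and so $s'\ge s_k(v)+1>s+1$. By symmetry,
$$g(s)g(s')<0\ \Longrightarrow\ |s-s'|\ge1 . \tag{7}$$
As a consequence, the size of $g$ can be read off from frequencies in $[-\pi,\pi]$.

**Lemma 3.4** *There is an absolute constant $C_0$ such that for any two histories, any $x>0$ and any $0<\theta\le1$,*
$$I(x+\theta)\le C_0\,\theta^{-C_0}\max_{|y|\le\pi}|G(x+iy)| .$$

The proof of Lemma 3.4 is given in the Appendix. For $\kappa<1$, the lemma bounds $G$ on the edges of the strip $|y|\le Y$ by values of $G$ strictly inside the strip. The maximum principle for $G/b$ gives a bound in the opposite direction. The next lemma combines the two. We state it for a general comparison function, because it is needed again in section 4.

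**Lemma 3.5** *Let $h\ge40$, $\frac12\le\kappa<1$, $Y=\pi/\kappa$, $X\ge\lambda+Y$, $K\ge1$, and*
$$\Omega=\{x+iy:\ |y|<Y,\ y^2/h<x<X\}.$$
*Let $b$ be holomorphic near the closed right half-plane, and put $\beta(x)=|b(x+iY)|$. Assume:*

*(a) $\beta(0)=1$, $|b(x+iy)|\le\beta(x)=|b(x-iY)|$, and $e^{-ht}\beta(x)\le\beta(x+t)\le\beta(x)$ for all $x,t\ge0$ and all $y$.*

*(b) $|b|\ge1/K$ on the left boundary arc of $\Omega$, and $|b|\ge\beta(X-Y)/K$ on its right side.*

*(c) The zeros $a$ of $b$ in $\Omega$ are simple, and the numbers $c_a=a^5G(a)/b'(a)$ satisfy $\sum_a|c_a|/\operatorname{dist}(a,\partial\Omega)\le Kh$.*

*Then, with $C$ depending only on $\lambda$ and $K$,*
$$I(\lambda)\le\beta(\lambda)\exp\frac{CX\log(hX)}{1-\kappa}.$$

**Proof of Lemma 3.5:** Put $\theta=1/h$. If $\lambda<\theta$, then $\beta(\lambda)\ge1/e$ and the claim is trivial. So assume $\lambda\ge\theta$. For a parameter $\gamma>0$, to be chosen later, define
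$$V_0(x)=\gamma(2Xx-x^2),\qquad V(x+iy)=V_0(x)+\gamma(y^2-Y^2),$$
$$M=\max_{\theta\le x\le X}\frac{I(x)}{\beta(x)e^{V_0(x)}},\qquad M'=M+e^{\gamma Y^2}.$$
Then $M$ is finite, $V$ is harmonic, $V_0$ increases on $[0,X]$, and $M'e^V\ge1$ on $\overline\Omega$. We write $\Gamma$ for quantities of the form $(hX)^C$. They may change from line to line, but never depend on $\gamma$.

Let
$$\Pi(z)=\sum_a\frac{c_a}{z-a},\qquad \psi(z)=\frac{z^5G(z)}{b(z)}-\Pi(z).$$
The function $\psi$ is holomorphic in $\Omega$. At points of $\overline\Omega$ with $0<x\le1$ we have $|z|^2\le2hx$, and so $|z^5G(z)|\le2(2h)^{5/2}\sqrt x$. Hence $\psi$ extends continuously to $\overline\Omega$. We claim that
$$|\psi|\le\Gamma M'e^V\quad\text{on }\partial\Omega . \tag{8}$$
By (c), $|\Pi|\le Kh$ on $\partial\Omega$. For the other term we consider the three kinds of boundary points.

- On the left arc we have $x\le Y^2/h\le1$. The preceding estimate and (b) give $|z^5G/b|\le\Gamma$.
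- On the horizontal sides we have $x\ge\theta$, and $|G/b|\le I(x)/\beta(x)\le Me^{V}$.
- On the right side, the monotonicity of $I$ and (b) give $|G/b|\le KI(X-Y)/\beta(X-Y)\le KMe^{V_0(X-Y)}$. Moreover $V_0(X-Y)=\gamma(X^2-Y^2)\le V$ there.

Since $|z|^5\le\Gamma$, this proves (8). The function $\log|\psi|-V$ is subharmonic, so (8) holds throughout $\Omega$.

Now let $10\theta\le x\le X-\theta$ and $|y|\le\pi$. Then $z\in\Omega$ and $|z|\ge\theta$. For each zero $a$ we have
$$|b(z)/(z-a)|\le e^2h\,\beta(x).$$
This is immediate if $|z-a|\ge\theta$. Otherwise it follows from the maximum principle on the disc of radius $\theta$ about $a$, where $|b|\le\beta(x-2\theta)\le e^2\beta(x)$. Since $\sum|c_a|\le YKh$, we obtain $|b\Pi|\le\Gamma\beta(x)$. Therefore
$$|G(z)|\le|z|^{-5}\bigl(|b\psi|+|b\Pi|\bigr)\le\Gamma\,\beta(x)\,M'\,e^{V_0(x)-\gamma(Y^2-\pi^2)} .$$
Lemma 3.4, together with $\beta(x)\le e\beta(x+\theta)$, yields
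$$\frac{I(x+\theta)}{\beta(x+\theta)e^{V_0(x+\theta)}}\le\Gamma_0\,M'\,e^{-\gamma(Y^2-\pi^2)}\qquad(10\theta\le x\le X-\theta), \tag{9}$$
where $\Gamma_0=(hX)^C$ does not depend on $\gamma$.

Choose $\gamma=\log(2\Gamma_0)/(Y^2-\pi^2)$. Then $\gamma\le C\log(hX)/(1-\kappa)$, and the right side of (9) equals $M'/2$. In the remaining range $\theta\le x\le11\theta$ we have $I(x)/\beta(x)\le2e^{11}h^2$. Thus $M\le\max(2e^{11}h^2,M'/2)$, which implies $M\le\max(2e^{11}h^2,e^{\gamma Y^2})$. The lemma now follows from $I(\lambda)\le M\beta(\lambda)e^{2\gamma X\lambda}$. $\square$

To prove the upper bound of the theorem, suppose that $\|L_A(u)-L_A(v)\|_\infty\le2\sigma$. In this paragraph constants may also depend on $\bar a$. We apply Lemma 3.5 to $b=\prod_{a\in J}b_a$, with
$$\kappa=1-\frac{\log h}{2\sqrt h},\qquad X=x_0+\lambda+Y\le C\log h .$$
Conditions (a) and (b) follow from parts (i), (iii) and (v) of Lemma 3.3. The zeros of $b$ in $\Omega$ are the points of $J$. They satisfy $\operatorname{dist}(a,\partial\Omega)\ge\min(a,1)$: for $a\le2$ we have $(y^2/h-a)^2+y^2\ge a^2$, and for $a>2$ we use that the left arc lies in $x\le1$. If $\sigma=0$, then all $c_a$ vanish. If $\sigma>0$, then (4), (6) and Lemma 3.3(iv) give
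$$|c_a|\le a^5\cdot\frac{2\sigma}{a(1-e^{-a})}\cdot\frac{2\sinh\kappa a}{\kappa\sigma}\le Ca^4 .$$
So the sum in (c) is at most $C\sum_{a\in J}a\le CH$. Lemma 3.5 and Lemma 3.3(ii) now give
$$d(u,v)=\lambda I(\lambda)\le\exp\Bigl(-\Lambda+C(1-\kappa)h+\frac{C\log^2h}{1-\kappa}\Bigr)\le\exp\bigl(-\Lambda+C\sqrt h\log h\bigr).$$
By (2), this is the upper bound.

*The lower bound.* We displace the spikes of a regular train by amounts $\delta_0,\delta_1,\dots$. To first order, the integrators with rates in $J$ do not notice the displacement if $\sum\delta_kw^k$ is a multiple of $\hat b(w)$. The higher order terms have to be cancelled exactly, and we need a norm in which this correction is small.

Let $1\le\kappa\le2$ and $X=x_0+\lambda$. Let $\mathcal R$ be the rectangle $0\le x\le X$, $|y|\le Y$, and write $w=e^{-\kappa z}$. For a power series $D(w)=\sum_{k\ge0}\delta_kw^k$ with real coefficients put
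$$\|D\|_x=\Bigl(\sum_k\delta_k^2e^{-2\kappa xk}\Bigr)^{1/2},\qquad \|D\|=\sup_{0\le x\le X}\frac{\|D\|_x}{\beta(x)} .$$
Here $\|D\|_x$ is the quadratic mean of $D$ on the circle $|w|=e^{-\kappa x}$. The norm $\|\cdot\|$ dominates the $\ell^2$ norm of the coefficients and is equivalent to it, so it is complete. By Lemma 3.3(i), $\|\hat b\|\le1$.

**Lemma 3.6** *Let $Q$ be continuous on $\mathcal R$, holomorphic in its interior and real on $[0,X]$, and suppose that $|Q(x+iy)|\le\nu\beta(x)$. Then the rational function*
$$(\mathcal TQ)(w)=\hat b(w)\sum_{a\in J}\frac{Q(a)}{\hat b'(r_a)(w-r_a)}$$
*has real Taylor coefficients and satisfies $\|\mathcal TQ\|\le CX\nu$. Moreover,*
$$|Q(a)-(\mathcal TQ)(e^{-\kappa a})|\le\frac{CX\nu\,|b(a)|}{1-e^{-a}}\qquad(0<a\le\bar a).$$
*The constant $C$ is absolute.*

The proof of Lemma 3.6 is given in the Appendix. With its help we construct the two spike trains.

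**Lemma 3.7** *For every finite $J\subset(0,\bar a]$ there are histories $u,v$, all of whose spikes have age at least $\frac12$, such that*
$$d(u,v)\ge\frac{c\,e^{-\Lambda(J)}}{(1+\bar a)^2h^2},\qquad |B_a(u)-B_a(v)|\le\prod_{a'\in J}\rho(a,a')\quad(0<a\le\bar a).$$
*The constant $c$ depends only on $\lambda$.*

**Proof of Lemma 3.7:** Let $\varepsilon=c_0/(X^2h)$ with a sufficiently small constant $c_0$, and let $\kappa=1+4\varepsilon$. For $D=\sum\delta_kw^k$ with $\|D\|\le2\varepsilon$ define
$$s_{k+1}(u)=1+\kappa k,\qquad s_{k+1}(v)=1+\kappa k+\delta_k\qquad(k\ge0).$$
Since $|\delta_k|\le2\varepsilon$, both trains respect the refractory period, and all ages are at least $\frac12$. By (6),
$$G(z)=e^{-z}\bigl(D(w)+Q_D(z)\bigr),\qquad Q_D(z):=\sum_kw^k\int_0^{\delta_k}(e^{-zt}-1)\,dt . \tag{10}$$

On $\mathcal R$ we have $|z|\le2X$, and so $|e^{-zt}-1|\le4X|t|$ for $|t|\le2\varepsilon$. In particular the series for $Q_D$ converges uniformly on $\mathcal R$. If $\tilde D$ is a second series of norm at most $2\varepsilon$, the Cauchy–Schwarz inequality gives
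$$|Q_D(z)-Q_{\tilde D}(z)|\le4X\sum_k(|\delta_k|+|\tilde\delta_k|)\,|\delta_k-\tilde\delta_k|\,e^{-\kappa xk}\le16X\varepsilon\,\|D-\tilde D\|\,\beta(x).$$
By Lemma 3.6, the map $D\mapsto\varepsilon\hat b-\mathcal TQ_D$ has Lipschitz constant at most $CX^2\varepsilon\le\frac12$ on the ball $\|D\|\le2\varepsilon$. Since $Q_0=0$, it maps this ball into itself. Let $D$ be its fixed point. Then
$$|Q_D(z)|\le32X\varepsilon^2\beta(x),\qquad \|D-\varepsilon\hat b\|\le CX^2\varepsilon^2=Cc_0\varepsilon/h .$$

For $0<a\le\bar a$, equation (10) and Lemma 3.6 give
$$|aG(a)|=ae^{-a}\bigl|\varepsilon b(a)+Q_D(a)-(\mathcal TQ_D)(e^{-\kappa a})\bigr|\le(\varepsilon+CX^2\varepsilon^2)\,|b(a)|\le|b(a)| .$$
Here we used $ae^{-a}\le1-e^{-a}$. By Lemma 3.3(iv), this proves the second assertion.

For the first assertion, Lemma 3.3(i) and the Cauchy–Schwarz inequality give
$$e^{-4}\beta(\lambda)\le\beta(\lambda+1/h)=\bigl|\hat b(-e^{-\kappa(\lambda+1/h)})\bigr|\le C\sqrt h\,\|\hat b\|_\lambda .$$
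Hence, if $c_0$ is small enough,
$$d(u,v)\ge\lambda e^{-2\lambda}\sum_k|\delta_k|e^{-\kappa\lambda k}\ge c\|D\|_\lambda\ge c\varepsilon\Bigl(\|\hat b\|_\lambda-\frac{Cc_0}{h}\beta(\lambda)\Bigr)\ge\frac{c\,\varepsilon\,\beta(\lambda)}{\sqrt h}.$$
Lemma 3.3(ii) gives $\beta(\lambda)\ge ce^{-\Lambda(J)}$. Finally $X^2\le C(1+\bar a)^2\sqrt h$, and the assertion follows. $\square$

To finish the proof of Theorem 3.1, apply Lemma 3.7 to the $\sigma$-effective set $J$. The two states agree at the rates in $J$. By (4) they differ by at most $\sigma$ at the rates in $A\setminus J$. The lower bound follows from (2). $\square$

We draw three consequences for the noise-free case. The first gives the number of basis filters that are needed.

**Corollary 3.8** *Let $a_1,a_2,\dots$ be a bounded sequence of distinct rates with $\frac1m\sum_{j\le m}\ell(a_j)\to\bar\ell>0$. Then the least $m$ with $E(L_{\{a_1,\dots,a_m\}},0)\le\varepsilon$ is $(1+o(1))\log(1/\varepsilon)/\bar\ell$ as $\varepsilon\to0$.*

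This is immediate from Theorem 3.1. By the law of large numbers, it applies almost surely to rates drawn independently from any atomless distribution on $(0,\bar a]$, with $\bar\ell$ the mean of $\ell$.

**Corollary 3.9** *Let $A\subseteq(0,\infty)$ be arbitrary. The pool $\{B_a:a\in A\}$ is universal on $U_\Delta$ if and only if $\sum_{a\in A}a=\infty$.*

**Proof of Corollary 3.9:** If $A$ is bounded and the sum diverges, then $\Lambda$ is unbounded on the finite subsets of $A$. Universality follows from Theorem 3.1 and Lemma 2.1.

Suppose that $A$ is unbounded. For $u\ne v$, let $s$ be the smallest age that occurs in exactly one of the two histories. Then $e^{as}aG(a)\to\pm1$ as $a\to\infty$. So the pool separates histories, and Theorem 4.1 of [1] applies.

If the sum converges, then $A$ is bounded and countable, and $\Lambda$ is bounded on its finite subsets. Take finite sets $A_m$ increasing to $A$. By Theorem 3.1 there are pairs $u_m,v_m$ with $L_{A_m}(u_m)=L_{A_m}(v_m)$ whose distances are bounded away from $0$. By compactness they have a limit pair $u\ne v$. No $B_a$ with $a\in A$ separates this pair, so the filter $d(\cdot,u)$ cannot be approximated. $\square$

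The sum of the rates can diverge arbitrarily slowly. The lower bound of Theorem 3.1 therefore also shows that the separation hypothesis of [1] by itself implies no rate of convergence.

The third consequence identifies $\Delta H(A)=\Delta\sum_{a\in A}\tanh(a\Delta/2)$ as the length of the past that the liquid stores with exponential precision. Let
$$W_A(T)=\sup\Bigl\{\frac1\Delta\int_0^T|N_u-N_v|\,ds:\ L_A(u)=L_A(v)\Bigr\}.$$

**Corollary 3.10** *Fix $\bar a$ and $0<\eta<1$. For finite sets $A\subset(0,\bar a]$ with $H=H(A)\to\infty$,*
$$W_A((1-\eta)\Delta H)\le e^{-c_\eta H+o(H)},\qquad W_A((1+\eta)\Delta H)\ge e^{-o(H)},$$
*where $c_\eta>0$.*

**Proof of Corollary 3.10:** For every $\lambda>0$, (2) and (6) give
$$\lambda e^{-\lambda T}W_A(T)\le2E(L_A,0)\le\lambda W_A(T)+\lambda\int_T^\infty(s+1)e^{-\lambda s}ds .$$
For the first claim, choose $\lambda$ so small that $2\tanh(\lambda/2)\ge(1-\eta/2)\lambda$, and use (3) and Theorem 3.1. For the second claim, let $T=(1+\eta)H$. The integral is then $e^{-(1+\eta)\lambda H+o(H)}$, whereas $E(L_A,0)\ge e^{-\lambda H-o(H)}$. Hence $W_A(T)\ge e^{-\lambda H-o(H)}$ for every $\lambda>0$. $\square$

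## 4 Recurrent Connections Improve the Tolerance to Noise

It is suggested in [1] that recurrent connections make the separation of inputs more robust to noise. In our noise model this advantage can be proved and measured. We first determine the best accuracy that leaky integrators can reach, with no restriction on their number or their rates. Put
$$\omega=1-\frac4\pi\arctan e^{-\lambda\Delta/2}\in(0,1).$$

**Theorem 4.1** *For every finite $A\subset(0,\infty)$ and every $0<\sigma\le e^{-2}$,*
$$E(L_A,\sigma)\ge c\,\sigma^{\omega}\bigl(\log(1/\sigma)\bigr)^{-C},$$
*where $c,C>0$ depend only on $\lambda\Delta$. Conversely, for each fixed $\omega'<\omega$ and all sufficiently small $\sigma>0$, there is a set $A$ of $O(\log(1/\sigma))$ rates with $E(L_A,\sigma)\le\sigma^{\omega'}$.*

**Proof of Theorem 4.1:** We use the two-constants theorem [20] in the following form. Suppose that a function is holomorphic in a bounded domain and continuous on its closure. Suppose that its modulus is at most $M$ on a part of the boundary with harmonic measure $\alpha$ at $w_0$, and at most $1$ on the rest. Then its modulus at $w_0$ is at most $M^\alpha$.

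For $0\le\varphi\le\frac12$, consider the unit disc with the closed sector $|\arg w|\le\varphi$ removed. A power of $-w$ maps this domain onto the right half of the unit disc. There the circular arc has harmonic measure $\frac4\pi\arctan t$ at $t\in(0,1)$. So the two bounding radii have harmonic measure
$$\omega_\varphi=1-\frac4\pi\arctan q^{\pi/(2\pi-2\varphi)}\le\omega+C\varphi$$
at the point $-q$, and $\omega_0=\omega$.

Let $\mu=\log(1/\sigma)$ and $\bar a=2\mu$, and let $J$ be $\sigma$-effective in $A\cap(0,\bar a]$. Take $u,v$ from Lemma 3.7. Their states differ by at most $\sigma$ at the rates of $A$ up to $\bar a$. For $a>\bar a$, both $B_a(u)$ and $B_a(v)$ lie in $[0,e^{-a/2}]\subseteq[0,\sigma]$. Hence
$$E(L_A,\sigma)\ge c\,e^{-\Lambda(J)}(\mu h)^{-2}. \tag{11}$$

To bound $\Lambda(J)$, let $\hat b$ be the Blaschke product of $J$ for $\kappa=1$, so that $|\hat b(-q)|=e^{-\Lambda(J)}$. We have
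$$\frac1{\hat b(w)}=\prod_{a\in J}(-r_a)+\sum_{a\in J}\frac1{\hat b'(r_a)(w-r_a)},\qquad \frac1{|\hat b'(r_a)|}\le\frac{1-r_a^2}\sigma\le\frac{4\tanh(a/2)}\sigma ,$$
where the first inequality is (4). On the two radii $|w-r_a|\ge|w|\sin\varphi$, and so $|w/\hat b(w)|\le Ch/(\sigma\varphi)$. On the unit circle $|w/\hat b(w)|=1$. The two-constants theorem, applied to $w/\hat b(w)$ with $\varphi=1/\mu$, gives
$$\Lambda(J)\le\omega\mu+C\log(h\mu).$$
Together with (3) this implies first $h\le C\mu$, and then $\Lambda(J)\le\omega\mu+C\log\mu$. Inserting these bounds in (11) proves the first claim.

For the converse, let $\mathcal I\subset(0,\infty)$ be a compact interval, and consider the unit disc slit along $\{e^{-a}:a\in\mathcal I\}$. The harmonic measure $\omega''$ of the slit at $-q$ is the probability that Brownian motion from $-q$ hits it before the unit circle. It increases to $\omega_0=\omega$ as $\mathcal I$ exhausts $(0,\infty)$. Fix $\mathcal I$ with $\omega''>\omega'$.

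On $\mathcal I\times\mathcal I$ the function $\rho$ is bounded by some $\rho_0<1$. For a subset of $\mathcal I$ with $k$ elements, (5) is therefore at most $\sigma^{-k}\rho_0^{k(k-1)/2}$. So (5) attains its maximum over all finite subsets of $\mathcal I$, at a set $A$ of size $O(\mu)$. This set is $\sigma$-effective in itself. Since adding a rate from $\mathcal I$ cannot increase (5), its Blaschke product has modulus at most $\sigma$ on the whole slit. The two-constants theorem gives $\Lambda(A)\ge\omega''\mu$, and Theorem 3.1 completes the proof. $\square$

For small $\lambda\Delta$ one has $\omega\approx\lambda\Delta/\pi$. Leaky integrators thus need very precise states if the memory $1/\lambda$ of the target spans many refractory periods.

Now let $m\ge3$ be odd, put $\kappa=1-m^{-1/2}$, and consider the complex rates
$$a_j=\lambda+\frac{2\pi ij}{\kappa m\Delta},\qquad |j|\le\frac{m-1}2 .$$
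Let $L^{\rm osc}_m$ consist of the real and imaginary parts of $(1-q)\sum_ke^{-a_js_k(u)}$ for $j\ge0$, omitting the imaginary part for $j=0$. These are $m$ fading memory filters with values in $[-1,1]$. For each $j\ge1$ the two filters are the states of a damped oscillator, that is, of two leaky units of which one excites the other and is inhibited by it. Equally spaced frequencies are the continuous-time analogue of the roots of unity discussed in [11].

**Theorem 4.2** *For odd $m\ge3$ and $0\le\sigma\le q^m$,*
$$E(L^{\rm osc}_m,\sigma)\le q^m\exp(C\sqrt m\log m),$$
*where $C$ depends only on $\lambda\Delta$.*

**Remark 4.3** Given a small $\sigma>0$, let $m$ be the largest odd number with $q^m\ge\sigma$. The error is then at most $\sigma^{1-o(1)}$, compared with $\sigma^{\omega+o(1)}$ for the best bank of leaky integrators. By Theorem 2.2, no fading memory liquid reaches this error with fewer than $(1-o(1))m$ basis filters, even without noise.

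**Proof of Theorem 4.2:** Since $d$ is bounded, we may assume that $m$ is large in terms of $\lambda$. We apply Lemma 3.5 with $h=m$, $X=\lambda+1+Y$ and
$$b(z)=\frac{e^{-m\kappa z}-e^{-m\kappa\lambda}}{1-e^{-m\kappa(z+\lambda)}} .$$
This is the factor $b_\lambda$ with $\kappa$ replaced by $m\kappa$. As $m$ is odd, $\sin^2(m\kappa Y/2)=1$. So formulas (12) and (13) of the Appendix give condition (a), and they also give $\beta(\lambda)=1/\cosh(m\kappa\lambda)$.

On the left arc $x\le40/m$, and hence $|b|\ge e^{-40}/4$. For $x\ge\lambda+1$ the value $|b|$ lies within a factor $4$ of $e^{-m\kappa\lambda}$. This gives (b).

The zeros of $b$ in $\Omega$ are the $m$ points $a_j$. Their distance from $\partial\Omega$ is at least $c/m$, and $|b'(a_j)|=m\kappa/(2\sinh m\kappa\lambda)\ge m\kappa q^m$. If the states of $u$ and $v$ differ by at most $2\sigma$, then $|G(a_j)|\le Cq^m$ for all $j$, by (6) and complex conjugation. Hence $|c_{a_j}|\le C/m$, which gives (c).

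Lemma 3.5 yields $d(u,v)\le2\lambda e^{-m\kappa\lambda}\exp(C\sqrt m\log m)$. Since $m\kappa=m-\sqrt m$, the theorem follows from (2). $\square$

## 5 Conclusions

The universality theorem of [1] guarantees that a separating pool of basis filters eventually reaches any accuracy on spike trains. For leaky integrators with bounded rates we have replaced this guarantee by upper and lower bounds with the same exponent, valid for every finite bank and every noise level below $1$. In [1] the refractory period served to make the input space compact. Here it also sets the value of each basis filter: without noise, an integrator with rate $a$ adds $\Delta\tanh(a\Delta/2)$ to the length of the past that is stored with exponential precision.

The scope of the results should be kept in mind. We count basis filters and do not bound the size of the readout. The matching lower bounds refer to the worst target that is Lipschitz for (1). For other fading memory targets, Lemma 2.1 gives an upper bound. The noise is a bounded worst-case perturbation of the state, so it cannot be averaged out as independent random noise can. Finally, our upper bounds for leaky integrators and oscillators concern subthreshold linear dynamics driven by spikes. For fading memory liquids whose units fire and reset, the lower bound of Theorem 2.2 applies, and we do not know how closely it can be approached.

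## 6 Appendix

**Proof of Lemma 2.1:** Let $2e_0$ be the maximum in the first formula. It is attained by compactness. If $\|L(u)-L(v)\|_\infty\le2\sigma$, then the midpoint of the two states is a possible noisy state for both inputs. Hence $\operatorname{err}_\sigma(F,L)\ge e_0$.

Conversely, fix $\varepsilon>0$. By compactness there is $\delta>0$ such that $\|L(u)-L(v)\|_\infty\le2\sigma+2\delta$ implies $|F(u)-F(v)|\le2e_0+2\varepsilon$. Cover the compact set of noisy states by finitely many open $\|\cdot\|_\infty$-balls of radius $\delta$, with centers $x_i$ in this set. Let $(\chi_i)$ be a subordinate continuous partition of unity. Let $f_i$ be the mean of the maximum and the minimum of $F$ on $\{u:\|L(u)-x_i\|_\infty\le\sigma+\delta\}$.

If $x$ is a noisy state for $u$ and $\chi_i(x)>0$, then $|F(u)-f_i|\le e_0+\varepsilon$. So the continuous readout $\sum_if_i\chi_i$ has error at most $e_0+\varepsilon$, and it can be uniformly approximated from $\mathcal F$. This proves the first formula. Equation (2) follows because each filter $d(\cdot,v)$ is $1$-Lipschitz. The last claim is then immediate. $\square$

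**Proof of Lemma 3.3:** For any $\kappa>0$ we have $b_a(z)=\sinh(\kappa(a-z)/2)/\sinh(\kappa(a+z)/2)$. The identity $|\sinh(x+iy)|^2=\sinh^2x+\sin^2y$ gives
$$|b_a(z)|^{-2}=\frac{\sinh^2(\kappa(a+x)/2)+\sin^2(\kappa y/2)}{\sinh^2(\kappa(a-x)/2)+\sin^2(\kappa y/2)}=1+\frac{\sinh\kappa x\,\sinh\kappa a}{\sinh^2(\kappa(a-x)/2)+\sin^2(\kappa y/2)} . \tag{12}$$
So $|b_a|=1$ for $x=0$. For $x>0$, the modulus is largest where $\sin^2(\kappa y/2)=1$, and there it equals the factor $\beta_a(x)$ of $\beta(x)$ that belongs to $a$. Furthermore, for $x\ge0$,
$$-(\log\beta_a)'(x)=\frac{\kappa\sinh\kappa a}{\cosh\kappa a+\cosh\kappa x}\in\bigl[0,\ \kappa\tanh(\kappa a/2)\bigr]. \tag{13}$$
By concavity $\tanh(\kappa a/2)\le\max(1,\kappa)\tanh(a/2)$. This proves (i).

For (ii), write $-\log\beta_a(\lambda)=2\operatorname{artanh}(\tanh\frac{\kappa a}2\tanh\frac{\kappa\lambda}2)$. By concavity, $\partial_\kappa\tanh(\kappa t)\le\tanh(\kappa t)/\kappa$ for $t>0$. The argument of $\operatorname{artanh}$ is at most $\tanh\lambda$. So the derivative with respect to $\kappa$ lies between $0$ and $C\tanh(a/2)$. Summing over $J$ gives (ii).

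For (iii), let $x\ge x_0$, so that $|w|\le e^{-\kappa\bar a}/(64h)$ for $w=e^{-\kappa z}$. Using $\sinh t\le2e^t\tanh(t/2)$ we obtain
$$\Bigl|\frac{b_a(z)}{-r_a}-1\Bigr|=\frac{2|w|\sinh\kappa a}{|1-r_aw|}\le\frac{\tanh(a/2)}{4h}.$$
These bounds sum to at most $\frac14$. So $|b|/\prod r_a$ lies in $[\frac34,e^{1/4}]$, which proves (iii).

For (iv), the quotient $\sinh(\kappa s)/\sinh(\kappa t)$ is nonincreasing in $\kappa$ for $0\le s<t$, because $t\coth t$ is increasing. The formula for $b_a'(a)$ follows by differentiation.

On the arc in (v) we have $x\le1$, $\sinh\kappa x\le2\kappa y^2/h$ and $\sin^2(\kappa y/2)\ge(\kappa y/\pi)^2$. By (12), $|b_a|^{-2}\le1+40\sinh(a)/h$. Since $\sum_{a\in J}\sinh a\le2e^{\bar a}H$, this proves (v). $\square$

**Proof of Lemma 3.4:** All constants in this proof are absolute. We may assume that $Z=\{s\ge0:g(s)\ne0\}$ is nonempty. We construct a function with frequencies in $[-\pi,\pi]$ that has the sign of $g$ on $Z$ and is not too small there.

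By (7), $Z$ splits into successive blocks on which $g$ has alternating signs, and consecutive blocks are separated by gaps of length at least $1$. Let $\xi_1<\xi_2<\cdots$ be the midpoints of these gaps. This sequence may be finite or empty. It satisfies $\xi_1\ge\frac12$, $\xi_{l+1}-\xi_l\ge1$ and $\operatorname{dist}(\xi_l,Z)\ge\frac12$.

We complete it to a bounded perturbation of the positive integers. Let $n_l=l+2\lceil(\xi_l-l)/2\rceil$. Then $|n_l-\xi_l|\le2$, and $n_1$ and all differences $n_{l+1}-n_l$ are positive and odd. Put $\zeta_{n_l}=\xi_l$. The remaining positive integers form runs of even or infinite length. Split these runs into pairs $(k,k+1)$, and put $\zeta_k=k+i$ and $\zeta_{k+1}=k-i$. Then, for all $k$ and all $s\in Z$,
$$|\zeta_k-k|\le2,\qquad|\zeta_k|\ge\tfrac12,\qquad|\zeta_k\pm s|\ge\tfrac12 .$$

The entire function $S(z)=\prod_k(1-z^2/\zeta_k^2)$ is real on $\mathbb R$. On $[0,\infty)$ it changes sign exactly at the points $\xi_l$. We claim that for some absolute integer $p$,
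$$|S(z)|\le C(1+|z|)^pe^{\pi|\operatorname{Im}z|}\quad(z\in\mathbb C),\qquad |S(s)|\ge c(1+s)^{-p}\quad(s\in Z). \tag{14}$$

To see this, let $z'=z\pm i$, with the sign chosen so that $|\operatorname{Im}z'|=|\operatorname{Im}z|+1$. We compare $S(z)$ with $\sin(\pi z')/(\pi z')=\prod_k(1-z'^2/k^2)$, whose modulus is comparable to $e^{\pi|\operatorname{Im}z|}/|z'|$. The quotient of the $k$th factors is
$$\frac{\zeta_k-z}{k-z'}\cdot\frac{\zeta_k+z}{k+z'}\cdot\frac{k^2}{\zeta_k^2}.$$
Let $R=2|z|+10$. For $k>R$, the logarithm of its modulus is $O(|z^2/\zeta_k^2-z'^2/k^2|)=O(R/k^2)$. These terms sum to $O(1)$.

For $k\le R$, the last fraction contributes $O(1/k)$ to the logarithm. In each of the first two fractions, numerator and denominator differ by at most $3$, so the modulus is at most $1+3/|k\mp z'|$. If $z\in Z$, the numerator has modulus at least $\frac12$, and the modulus of the reciprocal fraction is at most $1+21/|k\mp z'|$. Since $|\operatorname{Im}z'|\ge1$, we have $\sum_{k\le R}1/|k\mp z'|=O(\log R)$. This proves (14).

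Choose $k_0\in\{p+1,p+2\}$ so that $\{\zeta_k:k\le k_0\}$ is closed under conjugation, and put
$$P(z)=\pm S(z)\Big/\prod_{k\le k_0}(1+z/\zeta_k).$$
This is an entire function of exponential type at most $\pi$. On $\mathbb R$ it satisfies $|P(s)|\le C/(1+|s|)$, by (14) for $|s|\ge2(p+4)$ and by the maximum principle in the disc of that radius. For $s\ge0$ the denominator is positive and at most $(1+2s)^{k_0}$. With the appropriate choice of sign we therefore have
$$g(s)P(s)\ge c\,|g(s)|\,(1+s)^{-2p-2}\qquad(s\ge0).$$

By the Paley–Wiener theorem [21], $P(s)=\int_{-\pi}^\pi\phi(y)e^{-iys}dy$ for some $\phi\in L^2$, and Plancherel's theorem gives $\|\phi\|_1\le C$. Since $e^{-\theta s}\le C\theta^{-2p-2}(1+s)^{-2p-2}$, we conclude that
$$I(x+\theta)\le C\theta^{-2p-2}\int_0^\infty g(s)P(s)e^{-xs}ds=C\theta^{-2p-2}\int_{-\pi}^\pi\phi(y)\,G(x+iy)\,dy .$$
The lemma follows. $\square$

**Proof of Lemma 3.6:** The function $\mathcal TQ$ is holomorphic near the closed unit disc, and its coefficients are real because all $r_a$ and $Q(a)$ are real. By parts (i) and (iii) of Lemma 3.3, $\psi=Q/b$ satisfies $|\psi|\le2\nu$ on $\partial\mathcal R$.

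The map $z\mapsto w$ takes the interior of $\mathcal R$ conformally onto the annulus $t_0<|w|<1$, $t_0=e^{-\kappa X}$, slit along the negative axis. As a function of $w$, $\psi$ has at most simple poles at the points $r_a$, with residues $Q(a)/\hat b'(r_a)$. The residue theorem gives
$$Q(z)-(\mathcal TQ)(w)=b(z)\,\Psi(w),\qquad \Psi(w)=\frac1{2\pi i}\oint\frac{\psi(\zeta)}{\zeta-w}\,d\zeta . \tag{15}$$
The contour consists of the two circles and the two sides of the slit.

The outer circle contributes $\sum_{k\ge0}\psi_kw^k$ to $\Psi$, where the $\psi_k$ are the Fourier coefficients of $\psi$ on that circle. The inner circle contributes the corresponding series in negative powers of $w/t_0$. By Parseval's identity, each of the two has quadratic mean at most $2\nu$ on every intermediate circle.

The distance from $w$ to the negative axis is at least $|w|(\pi-|\arg w|)/\pi$, and $|w|\ge e^{-2X}$. So the slit contributes at most
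$$C\nu\int_0^1\frac{dt}{|w+t|}\le C\nu\Bigl(X+\log\frac{\pi}{\pi-|\arg w|}\Bigr).$$
The last logarithm is square integrable in $\arg w$. Hence $\Psi$ has quadratic mean at most $CX\nu$ on every intermediate circle. By (15), $\|\mathcal TQ\|_x\le CX\nu\beta(x)$ for $0<x<X$. By continuity this also holds at the endpoints.

Finally, let $w=e^{-\kappa a}$ with $0<a\le\bar a$. Since $\bar a\le X-1$ and $\kappa\ge1$, we have $et_0\le w\le e^{-a}$. The outer circle, the inner circle and the slit then contribute at most $2\nu/(1-e^{-a})$, $2\nu$ and $CX\nu$ to $|\Psi(w)|$. The second estimate follows from (15). $\square$
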